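# Consistency of Action Domains with Defeasible Constraints, Observations and Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain description is useful in reasoning about action only if it is consistent. For his action languages $\mathcal{AT}^0$, $\mathcal{AT}^1$ and $\mathcal{AT}^2$, Zhang stated that every *normal* description is consistent. We show that this statement fails, and that consistency is PSPACE-complete for normal descriptions of $\mathcal{AT}^0$. We then replace normality by *regularity*, a polynomial-time condition, and prove that every regular description of the three languages is consistent. Regularity restricts dependency cycles, strict conflicts, redundant effects and observations made after actions. Unlike normality, it admits defeasible constraints that actually conflict. Its restriction on cycles is best possible: among descriptions of $\mathcal{AT}^0$ that obey the restriction on strict conflicts, a pattern of causal dependencies either meets it and guarantees consistency, or makes consistency EXPTIME-complete. We also give a necessary and sufficient condition for consistency. It covers all of $\mathcal{AT}^0$, and those descriptions of $\mathcal{AT}^1$ and $\mathcal{AT}^2$ in which no action has both an unconditional and a conditional proposition for the same effect.

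## 1 Introduction

Defeasible information allows a domain to be described without listing every exception. It also makes it harder to see whether the description has a model, since defaults interact with inertia and with the explanation of observations. Zhang (2002) introduced three languages for such domains. The language $\mathcal{AT}^0$ has defeasible constraints, $\mathcal{AT}^1$ adds defeasible observations, and $\mathcal{AT}^2$ adds defeasible and abnormal effects. His Theorems 2 and 3 state that all descriptions in a syntactic class, called normal, are consistent.

Consider his Switch-Power domain, whose constraints are

> $On$ **is caused if** $Switch$ **with absence** $\neg On$,
> $\neg On$ **is caused if** $\neg Power$.

This domain is consistent. It is not normal, because the second constraint can defeat the first. Now consider the following shooting domain:

> **initially** $Alive$ **is observed**,
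> $Shoot$ **causes** $\neg Alive$ **if** $Loaded$,
> $\neg Alive$ **is observed after** $Shoot, Shoot$.

This domain is normal, but we shall see that it is inconsistent. So normality excludes the conflicts for which the languages were designed, and it still does not guarantee a model.

Our main result, Theorem 4, corrects both defects. It proves consistency for a polynomial-time recognizable class of *regular* descriptions of the three languages, a class that contains Switch-Power and the other example domains of Zhang (2002). Theorem 5 shows that its restriction on dependency cycles is optimal. For descriptions of $\mathcal{AT}^0$ whose strict propositions do not conflict, each pattern of dependencies either passes our test and guarantees consistency, or fails it and makes consistency EXPTIME-complete. The test requires more than the familiar absence of odd cycles.

Section 2 recalls the languages. Section 3 characterizes consistency for descriptions without a certain redundancy and applies the result to normal descriptions. Section 4 gives an existence theorem for finite logic programs. Section 5 presents the main theorem, and Section 6 examines its hypotheses. Sections 7 and 8 contain related work and conclusions. The theorems are proved in Appendix B.

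## 2 Prioritized Logic Programs and Action Languages: An Overview

### 2.1 Programs

We use extended logic programs with nonempty heads (Gelfond and Lifschitz 1991). A rule $r$ has the form $head(r)\leftarrow pos(r),\ not\ neg(r)$, where $pos(r)$ and $neg(r)$ are finite sets of literals. Its body is *true* in $S$ if $pos(r)\subseteq S$ and $neg(r)\cap S=\emptyset$. The complement of a literal $L$ is $\overline L$.

The program $\Pi^S$ consists of the rules $head(r)\leftarrow pos(r)$ with $r\in\Pi$ and $neg(r)\cap S=\emptyset$. Let $Cn(\Pi^S)$ be the least set closed under these rules. A consistent set $S$ is an answer set iff $S=Cn(\Pi^S)$. The only possible inconsistent answer set is the set $Lit$ of all literals. It is an answer set exactly when the rules without *not* derive a complementary pair, and in that case it is the only one.

A rule $r$ is *defeated* by $\Pi$ if $\Pi$ has an answer set and all its answer sets meet $neg(r)$. A *reduct* of a prioritized logic program (PLP) with rules $\Pi$ is the intersection of a sequence
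$$\Pi=\Pi_0\supseteq\Pi_1\supseteq\cdots$$
in which the rules of $\Pi_{i-1}\setminus\Pi_i$ are defeated by $\Pi_i$. The priorities determine which sequences are admitted. Every PLP has a reduct (Zhang 2002, Theorem 1), and the answer sets of a PLP are those of its reducts. Our arguments apply to every sequence of this kind, so the priorities need not be recalled.

### 2.2 Domain descriptions and their translation

Fix a finite description $\mathcal D$. We identify situations with strings of its actions, the initial situation being $\epsilon$. For a fluent literal $L$, we write $L[t]$ for the corresponding $Holds$ literal at $t$. Likewise $C_L[t]$, $E_L[t]$ and $B_L[t]$ denote Zhang's $Caused$, $Effect$ and $AbEffect$ atoms of the appropriate sign, and $Ab[sA]$ denotes $Ab(A,s)$.

Let $P,P',N$ be sets of fluent literals. Whenever $s$ and $t$ occur together, $t=sA$. The propositions are translated as follows.

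| Proposition | Rule | |
|---|---|---|
| observation: $L$ **is observed if** $P$ **with absence** $N$ **after** $t$ | $L[t]\leftarrow P[t],\ not\ N[t]$ | (1) |
| causal: $L$ **is caused if** $P$ **with absence** $N$ | $C_L[t]\leftarrow P[t],\ not\ N[t]$ | (2) |
| effect: $A$ (**normally**) **causes** $L$ **if** $P$ | $E_L[t]\leftarrow P[s],\ not\ Ab[t]$ | (3) |
| abnormal effect: $A$ **abnormally causes** $L$ **if** $P$ | $B_L[t]\leftarrow P[s],\ Ab[t]$ | (4) |
| abnormal condition: $A$ **is abnormal if before** $P$ **after** $P'$ | $Ab[t]\leftarrow P[s],\ P'[t]$ | (5) |

The translation also contains
$$L[t]\leftarrow C_L[t],\qquad L[t]\leftarrow E_L[t],\qquad L[t]\leftarrow B_L[t], \tag{6}$$
$$L[t]\leftarrow L[s],\ not\ \overline L[t], \tag{7}$$
and the postdiction rules
$$L[s]\leftarrow L[t],\ not\ \overline L[s],\ not\ C_L[t],\ not\ E_L[t],\ not\ B_L[t], \tag{8}$$
$$E_L[t]\leftarrow L[t],\ not\ L[s],\ not\ C_L[t],\ not\ Ab[t], \tag{9}$$
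$$M[s]\leftarrow E_L[t],\ not\ \overline M[s],\ not\ O[s]. \tag{10}$$
Rule (9) is present when $A$ has an effect proposition for $L$. Rule (10) is present for each such proposition $e$ and each precondition $M$ of $e$. The set $O$ collects the preconditions of the other effect propositions of $A$ for $L$.

This describes $\mathcal{AT}^2$. In $\mathcal{AT}^1$ there are no rules (4) and (5), so $Ab$ and $B_L$ are never derived. In $\mathcal{AT}^0$, rules (8)–(10) are also absent, and the only observations are the facts **initially** $L$.

We leave implicit Zhang's rule $\neg Ab\leftarrow not\ Ab$, whose head occurs in no body and cannot cause inconsistency. His negative instance of (9) for $\mathcal{AT}^1$ has a sign misprint. We use the form in his Example 6 and in his translation of $\mathcal{AT}^2$.

Let $\Pi$ be the resulting ground program. We call $\mathcal D$ *consistent* if its PLP has a consistent answer set, which is Zhang's criterion for having a model (his Proposition 1).

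A description of $\mathcal{AT}^0$ is *normal* in Zhang's sense if the following hold.

1. Its initial literals are consistent.
2. No causal proposition has the complement of its head as a precondition, or the head of a causal proposition as an absence condition.
3. If two causal propositions, a causal and an effect proposition, or two effect propositions of one action have complementary heads, then one can choose a precondition of each so that the two are not both heads of propositions.

For $\mathcal{AT}^1$ and $\mathcal{AT}^2$, condition 1 is imposed on the observations at each situation, condition 2 covers observations too, and condition 3 is extended to abnormal effects.

## 3 Characterizations of Consistent Action Domains

### 3.1 A necessary and sufficient condition

An observation *applies* at the situation it names, and is *late* if that situation is not $\epsilon$. A causal proposition applies everywhere. A proposition about $A$ applies at the situations ending in $A$. We split each proposition $l$ into a *local rule* $r_l$ and a set $bef(l)$ of conditions on the preceding situation.

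| $l$ | $r_l$ | $bef(l)$ |
|---|---|---|
| observation or causal | $L\leftarrow P,\ not\ N$ | $\emptyset$ |
| effect | $L\leftarrow not\ Ab$ | $P$ |
| abnormal effect | $L\leftarrow Ab$ | $P$ |
| abnormal condition | $Ab\leftarrow P'$ | $P$ |

The head of $l$ is the head of $r_l$. A *state* is a consistent, possibly incomplete, set of fluent literals.

**Definition 1.** For an action $A$ and a state $\sigma$, the program $R(A,\sigma)$ consists of the local rules of the causal propositions, the local rules of the propositions $l$ about $A$ with $bef(l)\subseteq\sigma$, and the rules $L\leftarrow not\ \overline L$ for $L\in\sigma$. If $I$ is a consistent answer set of $R(A,\sigma)$, then $I\setminus\{Ab\}$ is an *$A$-successor* of $\sigma$. The *viable* states form the largest set in which every member has, for every action $A$, an $A$-successor in the set.

Let $T$ consist of $\epsilon$ and all prefixes of the situations named in observations. The *core* $\Pi_T$ is the finite program formed by rules (1)–(10) with $t\in T$. We write $S(t)$ for the set of fluent literals $L$ with $L[t]\in S$.

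**Definition 2.** $\mathcal D$ is *irredundant* if it is a description of $\mathcal{AT}^0$, or if no action has both an unconditional and a conditional effect proposition for the same literal.

**Theorem 1.** *For an irredundant description $\mathcal D$ of $\mathcal{AT}^i$ $(i=0,1,2)$, the following are equivalent.*

(i) *$\mathcal D$ is consistent.*

(ii) *$\Pi$ has a consistent answer set.*

(iii) *$\Pi_T$ has a consistent answer set $S$ such that $S(s)$ has a viable $A$-successor whenever $s\in T$ and $sA\notin T$.*

*These conditions are decidable in exponential time. The implication from (i) to (ii) also holds without irredundancy.*

### 3.2 Normal domains

**Example 1.** The following description of $\mathcal{AT}^0$ is normal:

> **initially** $F$,
> $A$ **causes** $Bad$,
> $G$ **is caused if** $F, Bad$,
> $\neg F$ **is caused if** $G$.

Its initial state is $\{F\}$. Suppose that $I$ is a consistent answer set of $R(A,\{F\})$. If $\neg F\notin I$, we derive $F$, $G$ and then $\neg F$. If $\neg F\in I$, inertia is blocked and only $Bad$ is derivable. So there is no $A$-successor, and the description is inconsistent. This refutes Zhang's Theorem 2, whose proof overlooks cycles through the inertia rules.

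**Example 2.** Consider the normal shooting domain of Section 1. Write $0,1,2$ for the situations in $T$, $Dead$ for $\neg Alive$, and $E$ for $E_{Dead}$. Suppose that $S$ is a consistent answer set of the core. Then $Dead[0]\notin S$. Since $\neg Loaded$ is never derived, (7) and (8) give $Loaded$ the same status at all three situations.

If $Dead[1]\notin S$, we derive in turn $E[2]$, $Loaded[1]$, $Loaded[0]$, $E[1]$ and $Dead[1]$. Hence $Dead[1]\in S$. This gives $E[1]$, $Loaded[0]$, $Loaded[1]$ and $E[2]$.

Only two rules of the core have $Dead[2]$ in their positive bodies. The instance of (8) is blocked by $E[2]$, and the instance of (9) by $Dead[1]$. So $Dead[1]$ would have to be derived from $Alive[0]$ alone, which is impossible. The description is therefore inconsistent, and Zhang's Theorem 3 fails even without causal propositions.

The next theorem shows that, unless P = PSPACE, no polynomial-time side condition selects exactly the consistent normal descriptions.

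**Theorem 2.** *Consistency of normal descriptions of $\mathcal{AT}^0$ is PSPACE-complete.*

## 4 Safe Logic Programs

Call a rule $r$ *guarded* if $\overline{head(r)}\in neg(r)$, and call that literal its *guard*. Put $neg^\circ(r)=neg(r)\setminus\{\overline{head(r)}\}$. The forward inertia rules and the first Switch-Power constraint are guarded. A program may list a rule more than once, and the copies count as different rules.

**Definition 3.** The signed graph $\mathcal G(R)$ of a finite program $R$ has the literals and the rules as vertices. Each rule $r$ has:

- a positive edge from each member of $pos(r)$;
- a negative edge from each member of $neg^\circ(r)$;
- a positive edge to $head(r)$;
- a negative edge to $\overline{head(r)}$, if $r$ is unguarded.

The graph is *safe* if each strongly connected component can be split into two possibly empty sides $X$ and $Y$ such that its positive edges stay within a side, its negative edges change side, and $Y$ contains no complementary pair of literals.

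Guards create no edges. The last kind of edge records that an unguarded rule overrides any guarded rule with the opposite head.

A cycle or walk is *odd* if it has an odd number of negative edges. A component has a split that respects the signs iff it has no odd cycle. The split is then unique up to exchanging the sides, and is found by taking the parity of walks from a fixed vertex. Thus safety is decidable in polynomial time. It is inherited by subgraphs, and it is unaffected by adding vertices that lie on no cycle.

**Definition 4.** Rules $r$ and $r'$ are *exclusive* if $pos(r)\cup pos(r')$ contains a complementary pair or meets $neg(r)\cup neg(r')$.

**Theorem 3.** *Let $R$ be a finite program with a safe graph, in which any two unguarded rules with complementary heads are exclusive. Then $R$ has a consistent answer set, and one can be computed in polynomial time.*

**Example 3.** The requirement on $Y$ is needed. Put $(z_0,z_1,z_2,z_3)=(F,G,\neg F,\neg G)$, with indices modulo 4, and take the four guarded rules
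$$z_i\leftarrow not\ z_{i-1},\ not\ z_{i+2}.$$
The graph is a single even cycle, but each side contains a complementary pair. A consistent answer set $I$ would satisfy
$$z_i\in I\iff z_{i-1}\notin I\text{ and }z_{i+2}\notin I. \tag{11}$$
These equivalences allow at most one $z_i$ in $I$, and require at least one. But if $z_i$ is the only one, they force $z_{i-1}\in I$. So (11) has no solution.

## 5 Regular Action Domains

A proposition is *guarded* if its local rule is. Two propositions $l,l'$ are *exclusive* if their local rules are exclusive or $bef(l)\cup bef(l')$ is inconsistent.

A fluent $F$ is *anchored* if some proposition that applies at $\epsilon$ has the local rule $L\leftarrow$ or $L\leftarrow not\ \overline L$, with $L\in\{F,\neg F\}$. Such a fluent receives an initial value, at least by default.

We next discard propositions that our construction will never trigger. Call a set *closed under* $l$ if it contains the head of $l$ whenever it includes $bef(l)\cup pos(r_l)$. Let $Poss_0$ be the least set that contains the heads of the late observations of unanchored fluents and is closed under the propositions applying at $\epsilon$. Let $Poss$ be the least superset of $Poss_0$ closed under all propositions. Put $Poss(\epsilon)=Poss_0$, and $Poss(t)=Poss$ for $t\ne\epsilon$. A proposition $l$ is *live* at $t$ if it applies at $t$ and $bef(l)\cup pos(r_l)\subseteq Poss(t)$.

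Finally, the *symbol* of a fluent literal is its fluent, and the symbol of $Ab$ in a proposition about $A$ is $Ab_A$. The *influence graph* $\Gamma$ has these symbols as vertices. For each $l$ live at some $t\in T$, it has an edge from the symbol of each member of $bef(l)\cup pos(r_l)\cup neg^\circ(r_l)$ to the symbol of the head of $l$. Loops count as cycles.

**Definition 5.** An irredundant description is *regular* if it satisfies the following conditions.

- **(C1)** For every $t$, the local rules of the propositions live at $t$ have a safe graph.
- **(C2)** For every $t$, any two unguarded propositions live at $t$ with complementary heads are exclusive.
- **(C3)** The fluent in the head of each late observation is anchored or lies on no cycle of $\Gamma$.
- **(C4)** For each unguarded observation of $L$ at a situation $sA$, either $\overline L\notin Poss$, or all preconditions of the effect propositions of $A$ for $L$ have anchored fluents.

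Conditions (C1) and (C2) control prediction, while (C3) and (C4) control postdiction and are vacuous in $\mathcal{AT}^0$. Outside $T$, the live propositions depend only on the last action. Hence regularity can be tested in polynomial time.

**Theorem 4.** *Every regular description of $\mathcal{AT}^0$, $\mathcal{AT}^1$ or $\mathcal{AT}^2$ is consistent.*

**Example 4.** The example domains of Zhang (2002) are regular.

- The three versions of Switch-Power, the domain of his Figure 1 and Shooting-3 have acyclic graphs. In each, no two unguarded propositions with complementary heads are live at the same situation. None of these five domains is normal.
- In Shooting-1, the late observation concerns the anchored fluent $Alive$ and follows $Wait$, which has no effects.
- In Door, $DoorOpened$ lies on no cycle of $\Gamma$ and $\neg DoorOpened\notin Poss$.
- In Shooting-2, the only cycle runs through $Alive$, the abnormal condition, $Ab$ and the effect proposition. It is safe, with the effect proposition as the only member of $Y$.

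For normal descriptions of $\mathcal{AT}^0$, we obtain a direct repair of Zhang's statement.

**Corollary 1.** *Let $\mathcal D$ be a normal description of $\mathcal{AT}^0$ such that the graph of its causal propositions has no odd cycle. Then $\mathcal D$ is consistent iff the local rules of its initial and causal propositions have a consistent answer set.*

## 6 Optimality of the Conditions

### 6.1 Patterns of causal dependency

Let $H$ be the graph of a finite set of causal propositions. A description of $\mathcal{AT}^0$ *has shape* $H$ if, in the graph of its causal propositions, every strongly connected component containing an edge admits a map into $H$ that sends:

- literals to literals, and complementary pairs to complementary pairs;
- guarded rules to guarded rules, and unguarded rules to unguarded rules;
- edges to edges of the same sign.

Thus $H$ prescribes a pattern of recursion, in the way that a rule schema does for its instances.

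**Theorem 5.** *Fix $H$, and consider the descriptions of $\mathcal{AT}^0$ that have shape $H$ and satisfy (C2).*

(i) *If $H$ is safe, all of them are consistent.*

(ii) *If $H$ is not safe, deciding their consistency is EXPTIME-complete, even with two actions.*

So the safe patterns are exactly those that guarantee consistency. Since P ≠ EXPTIME, no unsafe pattern admits even a polynomial-time consistency test. The proof also shows that, without (C2), consistency in $\mathcal{AT}^0$ is EXPTIME-hard for acyclic graphs.

### 6.2 Conditions on postdiction

Example 2 satisfies all the hypotheses of Theorem 4 except (C4). Neither of the other two hypotheses on postdiction can be dropped.

**Example 5.** The following description of $\mathcal{AT}^1$ violates only (C3):

> $A$ **causes** $\neg F$ **if** $F$,
> $F$ **is observed with absence** $\neg F$ **after** $A$.

Suppose that $S$ is a consistent answer set of its core. If $F[A]\in S$, then $\neg F[A]$ is absent, and hence so is $\neg F[\epsilon]$. Rule (8) gives $F[\epsilon]$, and the effect gives $\neg F[A]$, a contradiction. If $F[A]\notin S$, the observation must be blocked by $\neg F[A]$. But then nothing is derivable. So the description is inconsistent.

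**Example 6.** The following description of $\mathcal{AT}^1$ satisfies (C1)–(C4) but is not irredundant:

> $A$ **causes** $F$,
> $A$ **causes** $F$ **if** $G$,
> $\neg G$ **is caused if** $G$.

Any derivation of $\neg G$ passes through a situation at which both $G$ and $\neg G$ hold. A consistent answer set of $\Pi$ therefore contains no instance of $\neg G$. Yet (10) then gives $G[\epsilon]$, and so $\neg G[\epsilon]$. The description is inconsistent.

## 7 Related Work

The languages, their translation and the consistency question are due to Zhang (2002). He also uses the fact that priorities do not affect the existence of answer sets. Since his translations are infinite, we prove the version that we need, including the limit step in the construction of a reduct. Consistency in other action formalisms is studied by D. Zhang, Chopra and Foo (2002) and by Baader, Lippmann and Liu (2010).

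Theorem 3 belongs to a line of existence results. Reiter (1980) treated normal defaults, and Etherington (1987) ordered semi-normal defaults. Papadimitriou and Sideri (1994) introduced parity conditions for semi-normal defaults. The idea of leaving guards out of the graph comes from this work on semi-normal defaults. For logic programs, the condition that there be no odd cycle is treated by Dung (1992) and Fages (1994). Further graph criteria appear in Dimopoulos and Torres (1996), Linke and Schaub (2000) and Costantini (2006).

The closest predecessor of Theorems 3 and 5 is the theorem of Papadimitriou and Yannakakis (1997) that the absence of odd cycles characterizes structurally total Datalog programs. We borrow their idea of splitting each component into two sides, and their view of optimality as a property of all programs with a given structure. With guards and complementary literals the boundary is different. A cycle through a guard can be harmless whatever its parity, while an even cycle can destroy all answer sets, as in Example 3.

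Eiter and Šimkus (2009; 2010) established decidability and complexity results for answer set programs over trees, including programs with rules in both directions. Exponential-time methods for such programs without priorities are therefore known, and we do not claim the elimination procedure of Theorem 1 as new. Our machine encodings follow Bylander (1994). What Theorem 5 adds is hardness for every unsafe pattern, matched by guaranteed consistency for every safe one.

## 8 Conclusions

We have replaced the consistency theorems for normal descriptions by a theorem that allows conflicting defaults, abnormal effects and postdiction from incomplete initial information. Its condition on cycles is exact for patterns of causal dependency, and none of its other hypotheses can simply be omitted. For an individual description, regularity is sufficient but not necessary, and Theorem 1 supplies the exact test in the irredundant case. We have not determined whether the conditions on postdiction admit a dichotomy like Theorem 5.

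## Appendix A: Splitting and Complexity

We use the following form of the splitting sequence theorem (Lifschitz and Turner 1994). Suppose that the literals are partitioned into blocks $U_0,U_1,\dots$, each closed under complement. Suppose also that each rule with head in $U_i$ has its body in $U_0\cup\dots\cup U_i$. To *evaluate* the earlier blocks in $S$ is to delete each rule that has a false body member from those blocks, and to delete the body members from those blocks in the remaining rules. Then a consistent set $S$ is an answer set iff each $S\cap U_i$ is an answer set of the evaluated rules with head in $U_i$.

We also use the facts that alternating polynomial space equals EXPTIME (Chandra, Kozen and Stockmeyer 1981), and that reachability among $2^n$ vertices can be decided in space $O(n^2)$ plus the space for testing edges and targets (Savitch 1970).

## Appendix B: Proofs

### Proof of Theorem 1

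*Removing postdiction outside the core.* Let $\Pi'$ be $\Pi$ without the rules (8)–(10) for $t\notin T$. Let $S$ be consistent, put $S'=Cn(\Pi'^S)$, and suppose that $S'\subseteq S$. We claim that $S'$ is closed under $\Pi^S$.

For $t\notin T$, the program $\Pi'$ derives $L[t]$ only by (6) and (7), and $E_L[t]$ only by (3). Consider a removed rule whose negative body avoids $S$ and whose positive body lies in $S'$.

- For (8), none of $C_L[t]$, $E_L[t]$, $B_L[t]$ is in $S'$. So $L[t]$ was derived by (7), and $L[s]\in S'$.
- For (9), none of $L[s]$, $C_L[t]$, $Ab[t]$ is in $S'$, and hence neither is $B_L[t]$. So $L[t]$ was derived from $E_L[t]\in S'$.
- For (10), belonging to a proposition $e$, the atom $E_L[t]$ was derived by an effect proposition $e'$ whose preconditions hold at $s$ in $S'$. Since $e$ is conditional, irredundancy makes $e'$ conditional. If $e'\ne e$, then $O[s]$ would meet $S$. So $e'=e$, and $M[s]\in S'$.

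Hence $Cn(\Pi^S)=S'$. The assumption $S'\subseteq S$ holds whenever $S$ is an answer set of either program. So $\Pi$ and $\Pi'$ have the same consistent answer sets.

*(ii) is equivalent to (iii).* Split $\Pi'$ into one block for $T$, followed by one block for each $t\notin T$ in order of length. The first program is $\Pi_T$. The evaluated program at $t=sA$ is $R(A,S(s))$, apart from the intermediate atoms $C_L,E_L,B_L$, whose values are determined by their bodies.

If $S$ is a consistent answer set, each state $S(t)$ with $t\notin T$ has successors of the same kind for all actions. These states are therefore viable, which gives (iii). Conversely, given (iii), we extend the answer set of the core by choosing viable successors recursively.

The splitting also shows that being a consistent answer set of $\Pi$ is a conjunction of conditions, each involving finitely many literals. Thus a pointwise limit of consistent answer sets is again one.

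*(i) is equivalent to (ii).* Let $\Pi_\infty=\bigcap_i\Pi_i$ be a reduct. Deleting rules whose negative bodies meet $S$ leaves $\Pi^S$ unchanged. By induction, every answer set of $\Pi_i$ is an answer set of $\Pi$ and meets the negative body of each rule in $\Pi\setminus\Pi_i$. Rules without *not* are never deleted, so $Lit$ is an answer set of all these programs, including $\Pi_\infty$, or of none.

Suppose that $\Pi_\infty$ has a consistent answer set. Either $\Pi_\infty=\Pi$, or some $\Pi_i$ defeats a rule and so has an answer set. In both cases $\Pi$ has an answer set other than $Lit$. This step does not use irredundancy.

Conversely, suppose that $\Pi$ has a consistent answer set. Each $\Pi_i$ with $i>0$ either equals $\Pi_{i-1}$ or defeats a rule, so each has a consistent answer set $S_i$. There are countably many literals, so some subsequence converges pointwise to a set $S$, which is a consistent answer set of $\Pi$. The finite negative body of a deleted rule meets $S_i$ for all large $i$, and hence meets $S$. Therefore $\Pi_\infty^S=\Pi^S$, and $S$ is an answer set of the reduct.

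*Complexity.* With $n$ fluents there are $3^n$ states. Compute the successor relation, and repeatedly delete any state that has no remaining successor for some action. This leaves the viable states. The core has polynomial size, so its answer sets can also be enumerated in exponential time. ∎

### Proof of Theorem 2

*Hardness.* We first fix an encoding that is used again for Theorem 5. Consider a Turing machine that stays within polynomially many cells, halts on every computation, and starts in a nonhalting state. Represent its configurations by complete states over the fluents $State_q$, $Head_i$ and $Cell_{i,a}$. Initial propositions describe the starting configuration. Let $Bad$ be the fluent of the unique rejecting state.

For $\theta=(q,i,a)$ with $q$ nonhalting, let $cond(\theta)$ consist of $State_q$, $Head_i$, $Cell_{i,a}$ and the negations of all $State_{q'}$, $Head_j$, $Cell_{i,a'}$ with $q'\ne q$, $j\ne i$, $a'\ne a$. Distinct triples have contradictory conditions. A move from $\theta$ is described by the consistent set of new values of the fluents that it changes. Moves off the tape never occur and are ignored.

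For a deterministic machine, take one action $A_\theta$ for each triple, with $A_\theta$ **causes** $L$ **if** $cond(\theta)$ for each literal $L$ of its move. Add the initial proposition and the two causal propositions of Example 1. The result is normal. Each action performs the next move or changes nothing, except that a move into the rejecting state has no successor. By Theorem 1, the description is consistent iff the machine accepts.

*Membership.* Every literal of an initial state, or of a state reached from one, is the head of a proposition. We may therefore restrict attention to states made of such literals, and ignore propositions that have a precondition which is not a head. Let $\Lambda$ be the set of heads of the remaining causal propositions. By normality, no remaining causal or effect proposition has a head $\overline L$ with $L\in\Lambda$.

Let $\tau$ be an $A$-successor of $\sigma$. Then $\sigma\cap\Lambda\subseteq\tau\cap\Lambda$ by inertia. Moreover, $\sigma$, $A$ and $\tau\cap\Lambda$ determine $\tau$. Indeed, for $L\in\Lambda$ we have $\overline L\in\tau$ iff $\overline L\in\sigma$ and $L\notin\tau$, and the fluents with no literal in $\Lambda$ are determined by effects and inertia. Call $|\sigma\cap\Lambda|$ the *rank* of $\sigma$. At most one $A$-successor has the same rank as $\sigma$, and all others have higher rank.

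The nonviable states form the least set that contains $\sigma$ whenever it contains all $A$-successors of $\sigma$ for some $A$. Hence $\sigma$ is nonviable iff there are states $\sigma=\sigma_0,\dots,\sigma_k$ of equal rank and actions $A_0,\dots,A_k$ such that:

- $\sigma_{j+1}$ is an $A_j$-successor of $\sigma_j$ for $j<k$;
- $\sigma_k$ has no $A_k$-successor of the same rank;
- for each $j$, all $A_j$-successors of $\sigma_j$ of higher rank are nonviable.

This is a reachability problem whose tests enumerate successors and make recursive calls at higher ranks. Each level of recursion takes polynomial space, and there are at most $|\Lambda|+1$ levels. So condition (iii) of Theorem 1 can be checked in polynomial space. ∎

### Proof of Theorem 3

Treat the vertices of $\mathcal G(R)$ as atoms. Form a program $Q$ with the following rules for each $r\in R$ with head $L$:

(a) $r\leftarrow pos(r),\ not\ neg^\circ(r)$;

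(b) $L\leftarrow r$, if $r$ is unguarded;

(c) $L\leftarrow r,\ not\ \overline L,\ not\ u_1,\dots,not\ u_k$, if $r$ is guarded, where $u_1,\dots,u_k$ are the unguarded rules with head $\overline L$.

Every dependency in $Q$, except that on the guard $\overline L$ in (c), is an edge of $\mathcal G(R)$ with the same sign.

*Construction.* Process the components in topological order. Let $W$ be the set of atoms chosen so far, and let $X,Y$ be the sides of the current component. For $Z\subseteq X$, take the rules with head in $Y$ whose negative bodies avoid $W\cup Z$. Let $y(Z)$ be the least subset of $Y$ such that $W\cup y(Z)$ is closed under these rules. The set $y(Z)$ can only shrink as $Z$ grows.

Start with $Z=\emptyset$. While some rule with head in $X\setminus Z$ has its whole body true in $W\cup Z\cup y(Z)$, add one such head to $Z$. On termination, add $Z\cup y(Z)$ to $W$.

Let $S$ be the final set, which is obtained in polynomial time. Order it by components. Within a component, list $Z$ in order of insertion and then $y(Z)$ in order of derivation. Each atom was *introduced* by a rule whose positive body precedes it, since positive edges within a component do not change side.

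*$S$ is closed under $Q$.* Suppose that a body is true in $S$. Its positive members lie in earlier components or on the side of its head. So it was already true when that component was finished, and the head was included.

*The negative body of every introducing rule avoids $S$.* First take a member $b$ other than the guard. It lies in an earlier component or on the side opposite to the head. If it lies in an earlier component or in $X$, it was tested against its final value. If it lies in $Y$, it was absent from $y(Z)$ when tested, and it stays absent.

Now suppose that $L$ was introduced by (c) and $\overline L\in S$. We have just seen that no $u_j$ is in $S$, so $\overline L$ was also introduced by (c). The two literals are not both in the side $Y$ of one component. This leaves three cases.

- They lie in different components. Then the guard of the later one was tested against a set containing the earlier one.
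- They both lie in $X$. Then the same holds for the one inserted later.
- They lie on opposite sides. Then the guard of the one in $Y$ was tested against the final $Z$.

Each case is a contradiction.

*The answer set.* Let $I$ be the set of literals in $S$. If the body of $r\in R$ is true in $I$, then $r\in S$ by (a). If $r$ is unguarded, its head is in $I$ by (b). If $r$ is guarded, its guard is absent, so no $u_j$ is in $S$ by (b), and its head is in $I$ by (c). Thus $I$ is closed under $R^I$. The introducing rules give, for each $L\in I$, a rule of $R$ with head $L$ whose positive body precedes $L$ and whose negative body avoids $I$. Hence $I=Cn(R^I)$.

Suppose that $I$ is inconsistent, and take the first position in the order at which a complementary pair is completed. The two rules just associated with this pair are unguarded, since their negative bodies avoid $I$. Their positive bodies lie in the consistent part of $I$ before that position. So they are not exclusive, contrary to hypothesis. ∎

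### Proof of Theorem 4

**Lemma 1.** *If (C1) and (C2) hold at every $t\notin T$, then every state $\sigma\subseteq Poss$ is viable.*

*Proof.* Fix $A$, and remove from $R(A,\sigma)$ the rules of propositions that are not live after $A$. Inertia rules have no incoming edges, so the remaining graph is safe by (C1). Since $\sigma$ is consistent, (C2) makes unguarded rules with complementary heads exclusive. Theorem 3 gives a consistent answer set $I$, and $I\subseteq Poss$. Each removed rule has a positive body literal outside $Poss$, so $I$ is also an answer set of $R(A,\sigma)$. Thus, for every action, every state within $Poss$ has a successor within $Poss$. ∎

By Theorem 1 and Lemma 1, it suffices to construct a consistent answer set $S$ of $\Pi_T$ with $S(t)\subseteq Poss$ for all $t\in T$. We first define consistent sets $h(t)$ of local literals for $t\in T$. A fluent is *defined* in such a set if one of its literals belongs to it.

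*Step 1: layers.* Call the strongly connected components of $\Gamma$ *layers*, and process them in topological order. For a layer $K$, we define the part $h_K(t)$ of $h(t)$ with symbols in $K$ by induction on the length of $t$. When $t=\epsilon$, read $h(s)$ as $\emptyset$. Form a program $R_K(t)$ as follows.

1. Take $r_l$ for each $l$ live at $t$ such that the symbol of its head is in $K$ and $bef(l)\subseteq h(s)$.
2. Omit each guarded observation whose head $L$ satisfies $\overline L\in h(s)$.
3. Evaluate the earlier layers in $h(t)$.
4. Add $L\leftarrow not\ \overline L$ for each fluent literal $L\in h_K(s)$.

By the definition of $\Gamma$, this uses only values already chosen. Evaluation preserves guards, and the graph is safe by (C1).

Consider two surviving unguarded rules with complementary heads. Their propositions are exclusive by (C2). The reason cannot lie in their $bef$ sets, because $h(s)$ is consistent. It cannot lie in an earlier layer, because evaluation would have deleted one of the rules. So the surviving rules are exclusive. By Theorem 3, we can choose a consistent answer set $h_K(t)$ of $R_K(t)$. Because of item 4, a fluent defined at $s$ is defined at $t$.

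*Step 2: carrying an observation back.* Suppose that $K$ contains an unanchored fluent $F$ with a late observation. We may need to revise $h_K$ before passing to the next layer. By (C3), $K=\{F\}$ and $F$ has no loop. So every rule of $R_K(t)$ has the form $L\leftarrow$ or $L\leftarrow not\ \overline L$. Apart from items 2 and 4, the program depends only on earlier layers.

Call $t=sA\in T$ a *gap* for $L$ if $h_K(s)=\emptyset$, $h_K(t)=\{L\}$, and every rule of $R_K(t)$ with head $L$ comes from an observation. If there is a gap, choose one, say $t^*$, and call its literal $L$ a *seed*. Put $h_K(u)=\{L\}$ for every prefix $u$ of $t^*$. Recompute $h_K$ at the other situations as in Step 1.

Before this revision, $h_K$ was empty at every proper prefix of $t^*$, so the programs there were empty. After it, the program at each nonempty proper prefix is $\{L\leftarrow not\ \overline L\}$. The program at $t^*$ gains this rule and may lose guarded rules with head $\overline L$. In both cases $\{L\}$ is an answer set. Thus $h_K(t)$ remains an answer set of $R_K(t)$ for every $t\ne\epsilon$, and $F$ is now defined throughout $T$.

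*Step 3: two properties of $h$.* Each member of $h(t)$ is a seed, is inherited from $h(s)$, or is the head of a proposition live at $t$. Seeds belong to $Poss_0$, so $h(t)\subseteq Poss(t)$.

Say that $l$ *fires* at $t$ if it applies there, $bef(l)\subseteq h(s)$, and the body of $r_l$ is true in $h(t)$. Only live propositions can fire.

**(A)** *If $l$ fires at $t$, its head belongs to $h(t)$.*

This is immediate unless $l$ was omitted in item 2. In that case its fluent is defined at $s$, and hence at $t$. Its guard is absent from $h(t)$, so its head is present.

**(B)** *Let $t=sA$, and let $L\in h(t)\setminus h(s)$ be a fluent literal. Suppose that no causal, effect or abnormal effect proposition with head $L$ fires at $t$. Then $\overline L\in h(s)$, and there is an unguarded observation of $L$ at $t$.*

Indeed, $L$ is the head of a rule of $R_K(t)$ with a true body, and this rule must come from an observation. If the fluent of $L$ is anchored or has a seed, it is defined at $\epsilon$ and hence at $s$. Otherwise Step 2 found no gap, and again it is defined at $s$. So $\overline L\in h(s)$. The observation survived item 2 and is therefore unguarded.

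*Step 4: closure.* Let $S$ contain the following, for each $t\in T$:

- $L[t]$ for each $L\in h(t)$, including the case $L=Ab$;
- $C_L[t]$, $E_L[t]$ or $B_L[t]$ whenever a proposition of the corresponding kind with head $L$ fires at $t$;
- $E_L[t]$ whenever the body of its rule (9) is true.

The last clause is not circular, since no body of (9) mentions an $E$ atom. The set $S$ is consistent. It satisfies (1)–(7) by (A) and the construction, and (9) by definition. If the body of (8) is true, then $L\in h(s)$, since otherwise (B) would give $\overline L\in h(s)$.

Suppose that the body of (10), belonging to a proposition $e$, is true. If an effect proposition $e'$ of $A$ for $L$ fires, then $e'=e$. Otherwise its preconditions, which are nonempty by irredundancy, would meet $O\cap h(s)$. So $M\in h(s)$.

If no such proposition fires, the body of (9) is true. Then $L\in h(t)\setminus h(s)$, no causal proposition for $L$ fires, and no abnormal effect fires because $Ab\notin h(t)$. By (B), $\overline L\in h(s)\subseteq Poss$, and $L$ has an unguarded observation at $t$. By (C4), the fluent of $M$ is anchored, so it is defined at $s$. Since $\overline M\notin h(s)$, we again get $M\in h(s)$.

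Thus $S'=Cn(\Pi_T^S)$ is contained in $S$.

*Step 5: derivability.* We show by induction on layers that $L[t]\in S'$ for every $L\in h_K(t)$.

Suppose first that $K$ has a seed $L$ with gap $t^*$. An observation of $L$ fires at $t^*$, and its positive body lies in earlier layers. So $L[t^*]\in S'$. Let $t=sA$ be any nonempty prefix of $t^*$. No causal, effect or abnormal effect proposition for $L$ fires there, and (9) is blocked by $L[s]\in S$. Hence $C_L[t]$, $E_L[t]$, $B_L[t]$ and $\overline L[s]$ are all absent from $S$. Repeated use of (8) gives $L[\epsilon]\in S'$.

For all other pairs $K,t$, the set $h_K(t)$ is an answer set of $R_K(t)$, and we argue by induction on the length of $t$. Each rule used to derive $h_K(t)$ comes from inertia or from a proposition that fires. The corresponding rules among (1)–(7) survive in $\Pi_T^S$. Their premises lie in earlier layers, at $s$, or earlier in the same derivation. So the derivation can be repeated in $\Pi_T^S$.

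Finally, each $C$, $E$ or $B$ atom of $S$ heads a rule with a true body whose positive members have now been derived. Therefore $S'=S$. ∎

### Proof of Corollary 1

Here $T=\{\epsilon\}$. Up to intermediate atoms, the core is the program in the statement, and the states of its answer sets lie in $Poss$. By Theorem 1 and Lemma 1, it suffices to verify (C1) and (C2) at $t\ne\epsilon$.

Every member of $Poss$ is the head of a proposition. By normality, no two propositions live at $t$ have complementary heads, which gives (C2).

Effect rules lie on no cycle, so every component has a split that respects the signs. Suppose that $L$ and $\overline L$ lie on the same side. Each has an incoming edge from a rule of the component. An unguarded such rule would have edges of opposite signs to $L$ and $\overline L$, placing them on different sides. So the two rules are guarded and have heads $L$ and $\overline L$, which is impossible. This gives (C1). ∎

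### Proof of Theorem 5

(i) A strongly connected component maps into a single component of $H$. Pull back the sides $X$ and $Y$ of that component. The resulting split respects the signs, and a complementary pair in the preimage of $Y$ would give one in $Y$. So the graph of the causal propositions is safe. Initial and effect propositions lie on no cycle, so (C1) holds and Theorem 4 applies.

(ii) Membership in EXPTIME follows from Theorem 1. For hardness, we build a *trap*. It consists of causal propositions with heads on fresh fluents, each having $Bad$ as a precondition, together with a consistent set $J$ of initial literals on those fluents. As long as $Bad$ is absent, the state on the fresh fluents stays equal to $J$. We arrange that a transition which makes $Bad$ true has no successor.

*Chains.* Given a walk $M_0,r_1,M_1,\dots,r_n,M_n$ in $H$, take literals $x_0,\dots,x_n$, the interior ones on distinct fresh fluents. For each $j\geq1$, create one causal proposition with the precondition $Bad$, as follows.

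- The literal $x_{j-1}$ is a precondition if $M_{j-1}\to r_j$ is positive, and an absence condition if that edge is negative.
- If $r_j\to M_j$ is positive, the head is $x_j$, and the proposition is guarded exactly when $r_j$ is.
- If $r_j\to M_j$ is negative, then $r_j$ is unguarded. The proposition is unguarded with head $\overline{x_j}$, and we put $x_j$ in $J$.

Consider a consistent answer set of a transition that first makes $Bad$ true. Suppose that no other causal proposition has its head on the fluent of $x_j$. If $r_j\to M_j$ is positive, then $\overline{x_j}$ is underivable, so $x_j$ is present iff the condition on $x_{j-1}$ holds. If that edge is negative, $x_j$ persists by inertia iff the condition fails. Thus presence is transmitted along the chain and is reversed at each negative edge.

*Case 1: $H$ has an odd cycle.* Take its chain, with $x_n=x_0$ on a fresh fluent. Then $x_0$ is present iff it is absent, so there is no successor.

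*Case 2: $H$ has no odd cycle.* Since $H$ is unsafe, some component has a pair $M,\overline M$ on one side and a pair $N,\overline N$ on the other. Choose walks within that component
$$M\leadsto N\leadsto\overline M\leadsto\overline N\leadsto M.$$
Each of the four walks is odd. Its last rule is guarded, since an unguarded rule would place the endpoint and its complement on different sides. Its last edge is therefore positive.

Build the four chains with endpoints $z_0,z_1,z_2,z_3,z_0$ as in Example 3, using two fresh fluents. In the chain ending at $z_i$, the last condition holds iff $z_{i-1}$ is absent, and the last guard is $z_{i+2}$. An answer set would thus satisfy (11). Again there is no successor.

In both cases, the only component of the trap that contains an edge is the cycle just constructed. This is because $Bad$ has no incoming edge, and the complements of the fresh literals have no outgoing edges unless they are among the $z_i$. Mapping the cycle to the walks from which it was built shows that the trap has shape $H$. Its only complementary pairs are those among the $z_i$, and these map to $M,\overline M$ and $N,\overline N$.

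*The machine.* Take an alternating polynomial-space machine with two moves, numbered 0 and 1, from each nonhalting configuration. Encode its configurations as in the proof of Theorem 2. Add the trap, and add a fresh fluent $Ch$ with two guarded causal propositions whose local rules are
$$Ch\leftarrow not\ \neg Ch,\qquad \neg Ch\leftarrow not\ Ch.$$
Put $c_0=\neg Ch$ and $c_1=Ch$. There are two actions, $A_0$ and $A_1$. For each triple $\theta$, each $b\in\{0,1\}$ and each literal $L$ of move $b$ from $\theta$, add:

- $A_b$ **causes** $L$ **if** $cond(\theta)$, when the machine state of $\theta$ is universal;
- $A_0$ **causes** $L$ **if** $cond(\theta),c_b$ and $A_1$ **causes** $L$ **if** $cond(\theta),c_b$, when it is existential.

The description has polynomial size and shape $H$. It also satisfies (C2). The initial literals are consistent, and the causal propositions of the trap are not live at $\epsilon$. The unguarded causal propositions of the trap have their heads on distinct fresh fluents. Effect propositions of one action with complementary heads have contradictory preconditions.

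There are two initial states, which differ only in $Ch$. Likewise, a move to a nonrejecting configuration has exactly two successors, one for each value of $Ch$. A move to a rejecting configuration has none, and an accepting configuration persists forever. At a universal configuration the two actions force both moves. At an existential configuration the freely chosen value of $Ch$ selects the move.

By induction on the finite computation tree, a reachable nonrejecting configuration leads to acceptance iff one of its two states is viable. By Theorem 1, the description is consistent iff the machine accepts.

Finally, replace the trap by $F$ **is caused if** $Bad$ and $\neg F$ **is caused if** $Bad$. The same argument gives EXPTIME-hardness for acyclic graphs when (C2) is dropped. ∎

## References

Baader, F., Lippmann, M. and Liu, H. 2010. Using causal relationships to deal with the ramification problem in action formalisms based on description logics. In *Proceedings of LPAR-17*.

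Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69.

Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *Journal of the ACM* 28.

Costantini, S. 2006. On the existence of stable models of non-stratified logic programs. *Theory and Practice of Logic Programming* 6.

Dimopoulos, Y. and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170.

Dung, P. M. 1992. On the relations between stable and well-founded semantics of logic programs. *Theoretical Computer Science* 105.

Eiter, T. and Šimkus, M. 2009. Bidirectional answer set programs with function symbols. In *Proceedings of IJCAI-09*.

Eiter, T. and Šimkus, M. 2010. FDNC: Decidable nonmonotonic disjunctive logic programs with function symbols. *ACM Transactions on Computational Logic* 11.

Etherington, D. 1987. Formalizing nonmonotonic reasoning systems. *Artificial Intelligence* 31.

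Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proceedings of ICLP-94*.

Linke, T. and Schaub, T. 2000. Alternative foundations for Reiter's default logic. *Artificial Intelligence* 124.

Papadimitriou, C. and Sideri, M. 1994. Default theories that always have extensions. *Artificial Intelligence* 69.

Papadimitriou, C. and Yannakakis, M. 1997. Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences* 54.

Reiter, R. 1980. A logic for default reasoning. *Artificial Intelligence* 13.

Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4.

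Zhang, D., Chopra, S. and Foo, N. 2002. Consistency of action descriptions. In *Proceedings of PRICAI 2002*.

Zhang, Y. 2002. Handling defeasibilities in action domains. arXiv:cs/0206003. Numbered references in the text are to this version.
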